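# A Planar Problem on Which Termination of the Subgradient Projection Algorithm Is Undecidable

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper establishes a limit on how far the convergence theorem of Sreedharan [13] can be sharpened. His algorithm minimizes $f+v$ over a polytope, where $f$ is smooth and strictly convex and $v$ is convex and piecewise affine. It extends the gradient projection method of Rosen [12] and, following Polak [11], prevents jamming by means of a tolerance that is repeatedly halved. Theorem 5.23 of [13] offers two alternatives: the algorithm stops at the minimizer, or it converges to the minimizer without stopping. One would like a criterion that tells which alternative occurs, or a bound on the length of the runs that stop. We show that neither can be computable, even for one fixed problem in two variables.

In our example the feasible set is a square, $f$ is a polynomial that is strongly convex on the square, and $v$ is a polyhedral norm. All data and starting points are rational (Theorem 5.7). The dimension cannot be lowered, since in one variable the algorithm needs at most one step. If we add two constraints that depend on the instance, each starting point can be replaced by a whole disc of starting points (Theorem 5.8).

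The polynomial has high degree. With one more variable we obtain undecidability for the minimum norm problem, that is, for finding the point of a fixed polytope in $\mathbb R^3$ nearest to a fixed point (Theorem 6.3). That example uses redundant and unequally scaled constraints. All results concern exact arithmetic and initial tolerance $1$. They remain true for the practical stopping rule suggested in [13], with any threshold up to $1/10$.

Earlier hardness results for predicting optimization methods include those of Fearnley and Savani [5] on the simplex method and of Chatziafratis, Roughgarden and Wang [3] on online gradient descent. These are PSPACE-hardness results in which the dimension grows. Löfberg [8] proves that stability of linear model predictive control is undecidable; there an optimization problem serves as a feedback law. Bolte and Pauwels [2] construct smooth convex functions in the plane on which the iterates of several descent methods fail to converge. In our examples the iterates converge geometrically.

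The arithmetic we use is due to Minsky [9] and Conway [4]. Moore [10] and Koiran, Cosnard and Garzon [6] showed that planar piecewise affine maps can simulate Turing machines. For paths with piecewise constant direction, Asarin, Maler and Pnueli [1] proved that reachability is undecidable in three dimensions and decidable in two. The closest idea to our planar construction is that of Kurganskyy and Potapov [7], who simulate counter machines by one-dimensional maps built from powers and roots. In those simulations the dynamics may be chosen freely. Here the dynamics must come from a prescribed descent method on a convex problem.

In our planar example, every two iterations multiply the distance to the minimizer by almost the same constant $\lambda$, and the integer being computed is the elapsed time. To pass from $\ell$ to $m\ell/q$, the polynomial displaces the iterate from the grid of tolerances by the relative amount $\lambda^{12m\ell}$. For $k=\ell+1,\ell+2,\dots$ it then tries to cancel this displacement with one of size $\lambda^{12qk}$, and undoes each failed attempt exactly. The algorithm's test for nearly active pieces detects the moment when $qk=m\ell$.

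## 2. PROBLEM

We write $x\cdot y$ for the Euclidean inner product, $|x|$ for the length, and $e_1,e_2,\dots$ for the coordinate vectors. Let

$$X=\{x\in\mathbb R^d\mid a_i\cdot x\le b_i\text{ for all }i\}$$

be a nonempty bounded set given by finitely many inequalities. Let $f$ be strictly convex on $X$ and of class $C^1$ near $X$. We need only the case of [13] in which the pieces of $v$ are linear:

$$v(x)=\max\{g\cdot x\mid g\in G\},\qquad G\subset\mathbb R^d\text{ finite}.$$

The problem is

$$\text{(P)}\qquad \text{minimize } F(x)=f(x)+v(x)\ \text{ over } x\in X.$$

Throughout, $S$ denotes an arbitrary recursively enumerable set of nonnegative integers. Taking $S$ nonrecursive turns our theorems into undecidability statements.

## 3. NOTATION

For $\varepsilon\ge0$, a vector $g\in G$ is *$\varepsilon$-active* at $x$ if $g\cdot x\ge v(x)-\varepsilon$. The $i$th constraint is *$\varepsilon$-active* if its slack $b_i-a_i\cdot x$ is at most $\varepsilon$. Let $K_\varepsilon(x)$ be the convex hull of the $\varepsilon$-active vectors $g$, and let $C_\varepsilon(x)$ be the convex cone generated by the $\varepsilon$-active $a_i$. With $N[\,\cdot\,]$ denoting the point of least length in a closed convex set, put

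$$y_\varepsilon(x)=N[\nabla f(x)+K_\varepsilon(x)+C_\varepsilon(x)].$$

Clearly $|y_0(x)|\ge|y_\varepsilon(x)|$. A *tolerance* is one of the numbers $1,\frac12,\frac14,\dots$.

## 4. ALGORITHM

With initial tolerance $1$, the algorithm of [13] starts from $x_0\in X$ and repeats the following steps.

*Step 1.* Stop if $y_0(x_k)=0$.

*Step 2.* Find, by successive halving, the largest tolerance $\varepsilon$ for which $|y_\varepsilon(x_k)|^2>\varepsilon$.

*Step 3.* Let $x_{k+1}$ minimize $F$ on $X\cap\{x_k-\alpha y_\varepsilon(x_k)\mid\alpha\ge0\}$.

Our Step 2 combines Steps 2–4 of [13]. Our Step 3 is equivalent to Steps 5–6 there, by [13, Lemma 5.13]. The algorithm stops exactly when $x_k$ solves (P) [13, Lemmas 5.7 and 5.8]. We say that it *selects the direction* $s$ if the vector $y_\varepsilon(x_k)$ found in Step 2 is a positive multiple of $s$.

## 5. TERMINATION IN THE PLANE

We first express membership in $S$ through a recurrence in one real variable. We then construct a norm that chooses the branch of the recurrence and a polynomial that evaluates it. The first lemma is Conway's encoding [4], padded so that all multipliers exceed $1$.

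**5.1. LEMMA.** *There are integers $q,Q\ge2$, $\ell_*\ge1$ and $m_i>q$ $(i\in\mathbb Z/q\mathbb Z)$, and a set $H\subset\mathbb Z/q\mathbb Z$, with the following properties.*

(i) *If $\ell$ has residue $i\notin H$, then $\Phi(\ell)=m_i\ell/q$ is an integer.*

(ii) *For all $n,e\ge0$, iteration of $\Phi$ from $\ell_0=\ell_*Q^e2^n$ reaches a number with residue in $H$ if and only if $n\in S$.*

*Proof.* By [9], some counter machine halts from the contents $(n,0,\dots,0)$ exactly when $n\in S$. Each of its instructions halts, or increments a counter, or branches on whether a counter is zero and decrements it if not.

Assign distinct primes to the counters and instructions, with $2$ assigned to the first counter. Let $q$ be the product of these primes, $\ell_*$ the prime of the initial instruction, and $Q>q$ another prime. Encode a configuration as the product of its instruction prime, the counter primes raised to the counter contents, and an arbitrary power of $Q$.

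The residue of $\ell$ determines which prime factors of $q$ divide $\ell$. Put a residue outside $H$ when exactly one instruction prime divides it and that instruction is not a halt. For such a residue $i$, one machine step multiplies $\ell$ by a positive fraction $\rho_i$ whose denominator divides both $q$ and $\ell$. Take $m_i=Qq\rho_i$. For $i\in H$ take $m_i=Q$. ∎

**5.2.** Let $0<\lambda\le1/4$ and put

$$\varphi_m(t)=t-t^{6m+1}.$$

On $[0,\frac12]$ we have $\varphi_q'\ge\frac12$, and $\varphi_q^{-1}$ will denote the inverse of this branch. Consider the graph with nodes $A_i,B_i$ $(i\in\mathbb Z/q\mathbb Z)$, $Z$ and $E$, and with the following $J=3q$ arcs.

| Arc | Destination | Map |
|---|---|---|
| only arc from $A_i$ | $B_i$ | $t\mapsto\varphi_q^{-1}(\lambda t)$ |
| high arc from $B_i$ | $A_{i+1}$ | $t\mapsto\lambda\varphi_q(t)$ |
| low arc from $B_i$ | $Z$ if $i\in H$, otherwise $A_{i+1}$ | $t\mapsto\lambda\varphi_{m_i}(t)$ |

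The node $E$ is isolated and is needed only in Theorem 5.8.

A *run* has, at time $\tau$, a node $\sigma_\tau$ and a value $t_\tau$. It advances along an arc and applies that arc's map to the value. At a node $B_i$ it takes the low arc if $t_\tau\le\lambda^\tau$ and the high arc otherwise. It ends on reaching $Z$.

**5.3. LEMMA.** *Let $\ell_0=\ell_*Q^e2^n$. The run that starts at time $2\ell_0$ at the node $B_{\ell_0}$ with value $\lambda^{2\ell_0}$ reaches $Z$ if and only if $n\in S$. Throughout this run,*

$$|t_\tau/\lambda^\tau-1|\le\lambda^{\ell_0}.\tag{5.3.1}$$

*Proof.* Suppose that at time $2\ell\ge2\ell_0$ the run is at $B_\ell$ with value $\lambda^{2\ell}$, and let $i$ be the residue of $\ell$. The low arc is taken and gives

$$t_{2\ell+1}=\lambda^{2\ell+1}(1-\mu),\qquad\mu=\lambda^{12m_i\ell}.$$

If $i\in H$, the run has reached $Z$. Otherwise $\mu=\lambda^{12q\Phi(\ell)}$.

Let $\ell<k\le\Phi(\ell)$, and suppose that at time $2k-1$ the run is at $A_k$ with value $\lambda^{2k-1}(1-\mu)$. This holds for $k=\ell+1$. At time $2k$ the run is at $B_k$, and

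$$\varphi_q(t_{2k})-\varphi_q(\lambda^{2k})=\lambda^{2k}\bigl(\lambda^{12qk}-\lambda^{12q\Phi(\ell)}\bigr).\tag{5.3.2}$$

If $k<\Phi(\ell)$, then $t_{2k}>\lambda^{2k}$. The high arc is taken and gives

$$t_{2k+1}=\lambda\varphi_q(t_{2k})=\lambda^{2k+1}(1-\mu),$$

so the supposition holds for $k+1$. If $k=\Phi(\ell)$, then $t_{2k}=\lambda^{2k}$, and we are in the initial situation with $\Phi(\ell)$ in place of $\ell$. Lemma 5.1 now gives the first assertion.

The left side of (5.3.1) equals $\mu$ at the odd times above. By (5.3.2) and $\varphi_q'\ge\frac12$, it is at most $2\lambda^{12qk}$ at time $2k$. Both numbers are at most $\lambda^{\ell_0}$. ∎

In the rest of this section $d=2$, and $G=-G$ consists of unit vectors. Call a pair $(x,\varepsilon)$ *steered along* $s\ne0$ if there are distinct $g,g'\in G$ such that:

- $g+g'$ is a positive multiple of $s$;
- $g$ and $g'$ are $\varepsilon$-active at $x$, and every $\varepsilon$-active vector lies on the shorter circular arc joining them;
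- $-g$ and $-g'$ are $2\varepsilon$-active at $x$.

**5.4. LEMMA.** *Let $\varepsilon$ be a tolerance and let $(x,\varepsilon)$ be steered along $s$. Suppose that $a_i\cdot s\ge0$ for every $\varepsilon$-active constraint. If $\varepsilon$ and $|\nabla f(x)|$ are below a positive bound depending only on $G$, then at $x$ the algorithm does not stop, and it selects the direction $s$.*

*Proof.* For $\varepsilon'\ge2\varepsilon$, the set $K_{\varepsilon'}(x)$ contains the rectangle with vertices $\pm g,\pm g'$. This rectangle is a neighborhood of $0$, so $y_{\varepsilon'}(x)=0$ when $\nabla f(x)$ is small.

The set $\nabla f(x)+K_\varepsilon(x)+C_\varepsilon(x)$ lies in the half-plane

$$\{y\mid y\cdot s\ge(\nabla f(x)+g)\cdot s\},$$

and it contains the segment $\nabla f(x)+[g,g']$ of the boundary line. When $\nabla f(x)=0$, the point of this half-plane nearest to $0$ is the midpoint of the segment. When $\nabla f(x)$ is small, the nearest point is still on the segment, and it is a positive multiple of $s$ of length at least $|g+g'|/4$. It therefore equals $y_\varepsilon(x)$, and it passes the test of Step 2 when $\varepsilon$ is small. There are only finitely many pairs $g,g'$, so the bounds are uniform. ∎

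We now define $G$. Put $\gamma=60/61$ and $g_\pm=(\gamma,\pm11/61)$. Number the arcs $j=1,\dots,J$ so that each low arc precedes the high arc from the same node.

For the nodes and arcs $\omega$ choose distinct rational numbers $c_\omega\in(\frac15,\frac3{10})$ such that $R_\omega=(1-c_\omega^2)^{1/2}$ is rational. If $\omega$ is a node $B_i$, put $h_\omega=c_\omega$. In all other cases choose a rational $h_\omega\in(\frac15,c_\omega)$ such that $[h_\omega,c_\omega]$ contains no $c_{\omega'}$ with $\omega'\ne\omega$. For each node $\sigma$ put

$$r_\sigma=1/(\gamma-h_\sigma).$$

Let $M$ be a large integer and set $\lambda=4^{-M}$. For the arc $j$ from $\sigma$ to $\sigma'$ choose an acute angle $\delta_j$, with rational sine and cosine, such that

$$\bigl|2^{M+j}r_\sigma(1-h_j)\sin\delta_j-1\bigr|<1/M.$$

Define

$$s_j=(\cos\delta_j,-\sin\delta_j),\qquad p_j=(\sin\delta_j,\cos\delta_j),$$

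$$z_j=(r_\sigma\sin\delta_j)\,p_j,\qquad s_j'=z_j-\lambda r_{\sigma'}e_1.$$

The broken line from $r_\sigma e_1$ through $z_j$ to $\lambda r_{\sigma'}e_1$ then has directions $-s_j$ and $-s_j'$. Also put $s_Z=e_1$ and $s_E=(\cos\delta_1,\sin\delta_1)$.

The set $G$ consists of the following rational unit vectors and their negatives.

(a) The vectors $g_+,g_-$ and $p_1,\dots,p_J$.

(b) For each node $\sigma$, the vector $g_\sigma=(c_\sigma,-R_\sigma)$ and its reflection $g_\sigma'$ in the line $\mathbb Rs$. Here $s=s_j$ for the low or only arc $j$ from $\sigma$, and $s=s_\sigma$ if $\sigma$ is $Z$ or $E$.

(c) For each node $\sigma=B_i$, the reflection $g_\sigma''$ of $g_\sigma'$ in $\mathbb Rs_j$, where $j$ is the high arc from $\sigma$.

(d) For each arc $j$, the vector $g_j=(R_j,c_j)$ and its reflection $g_j'$ in $\mathbb Rs_j'$.

**5.5. LEMMA.** *If $M$ is sufficiently large, then $s_1,\dots,s_J$ are pairwise nonparallel, $s_j$ is not parallel to $s_j'$, $g_+\cdot s_j'>0>g_-\cdot s_j'$, and $v(x)\ge|x|/2$ for all $x$. Moreover, there is $\nu>0$ such that the following hold for every $\eta>0$.*

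(i) *Let $x=r_\sigma te_1$ with $|t/\eta-1|<\nu$. The $0$-active vectors at $x$ are $g_+$ and $g_-$. The pair $(x,\eta)$ is steered along $s_Z$ if $\sigma=Z$, and along $s_j$ if $j$ is the only arc from $\sigma$. If $\sigma=B_i$, it is steered along $s_j$, where $j$ is the low arc when $t\le\eta$ and the high arc when $t>\eta$.*

(ii) *Let $|x/\eta-z_j|<\nu$ and $\varepsilon=2^{-M-j}\eta$. Then $p_j$ is the only $0$-active vector, $(x,\varepsilon)$ is steered along $s_j'$, and $x\cdot e_2>\varepsilon$.*

(iii) *Let $|x/\eta-r_Ee_1|<\nu$. Then only $g_+$ and $g_-$ can be $0$-active, and $(x,\eta)$ is steered along $s_E$.*

*Proof.* All the numbers $r_\sigma(1-h_j)$ lie in $(0.8,1.2)$. Hence $\delta_1>\dots>\delta_J>0$ for large $M$. As $M\to\infty$ we have $s_j\to e_1$, $p_j\to e_2$ and $s_j'/|s_j'|\to e_2$. Also $v(x)\ge\max(\gamma|e_1\cdot x|,|p_1\cdot x|)$. These facts give the opening assertions.

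The elements of $G$ tend to the points

$$\pm g_+,\quad\pm g_-,\quad\pm e_2,\quad(\pm c_\sigma,\pm R_\sigma),\quad(\pm R_j,\pm c_j),\tag{5.5.1}$$

where $0.95<R_\omega<\gamma$. Only $g_\sigma$, $g_\sigma'$ and, when defined, $g_\sigma''$ tend to $(c_\sigma,\pm R_\sigma)$. Only $g_j$ and $g_j'$ tend to $(\pm R_j,c_j)$.

For (i), the largest first coordinate in $G$ is $\gamma$, attained only by $g_\pm$. So $g$ is $\eta$-active at $x$ exactly when

$$g\cdot e_1\ge\gamma-(\gamma-h_\sigma)\eta/t.\tag{5.5.2}$$

At $t=\eta$ the right side is $h_\sigma$. If $\sigma$ is not a node $B_i$, no point of (5.5.1) has first coordinate in $[h_\sigma,c_\sigma)$. For large $M$ and $t/\eta$ near $1$, the active vectors therefore lie on the arc with active ends $g_\sigma,g_\sigma'$, and equality does not occur in (5.5.2).

Now let $\sigma=B_i$, with low arc $j$ and high arc $j'$, and let $\beta=\arccos c_\sigma$. The polar angles of $g_\sigma,g_\sigma',g_\sigma''$ are

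$$-\beta,\qquad\beta-2\delta_j,\qquad-\beta+2(\delta_j-\delta_{j'}).$$

The last two vectors have first coordinate greater than $c_\sigma=h_\sigma$, so they are active when $t/\eta$ is near $1$. By (5.5.2), $g_\sigma$ is active exactly when $t\le\eta$. Thus the ends of the active arc are $g_\sigma,g_\sigma'$ if $t\le\eta$, and $g_\sigma'',g_\sigma'$ otherwise.

In every case the reflections make the sum of the ends a positive multiple of the asserted direction. For $2\eta$-activity, the threshold in (5.5.2) is replaced by a number near $2h_\sigma-\gamma<-0.38$. The negatives of the ends have first coordinate near $-c_\sigma>-0.3$, so they are $2\eta$-active. This proves (i). For $\sigma=E$ all the comparisons are strict, so they persist off the axis. This proves (iii).

For (ii), first take $x=\eta z_j$. Since $G$ consists of unit vectors, only $p_j$ is $0$-active. A vector $g$ is $\varepsilon$-active exactly when

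$$g\cdot p_j\ge1-2^{-M-j}/|z_j|.$$

The right side tends to $h_j$, and no point of (5.5.1) has second coordinate in $[h_j,c_j)$. So the active arc has ends $g_j,g_j'$. The threshold for $2\varepsilon$-activity tends to $2h_j-1<-0.4$, which admits $-g_j$ and $-g_j'$. Finally, $x\cdot e_2/\varepsilon\to1/(1-h_j)>1$. For fixed large $M$ these comparisons are strict, and so they hold for $x/\eta$ near $z_j$. ∎

Fix such an $M$. This fixes $\lambda$ and the norm $v$. Since $p_j\cdot s_j=0$, the norm is locally constant in the direction $s_j$ near the ray through $z_j$. A line search in that direction therefore ends on the curve $s_j\cdot\nabla f=0$. The next lemma lets us prescribe all these curves with one polynomial.

**5.6. LEMMA.** *Let $J\ge2$ and let $s_1,\dots,s_J$ be pairwise nonparallel rational unit vectors. Let*

$$P_j(x)=s_j\cdot x-\rho_jL_j(x)^{k_j},$$

*where $\rho_j$ is rational, $k_j\ge2J$ is an integer, and $L_j$ is a rational linear form linearly independent of $x\mapsto s_j\cdot x$. Then there is a polynomial $f(x)=|x|^2/2+O(|x|^3)$ with rational coefficients such that, for every $j$, $s_j\cdot\nabla f=0$ on the curve $\Gamma_j=\{P_j=0\}$.*

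*Proof.* Write $D_j=s_j\cdot\nabla$ and $\Pi_j=\prod_{i\ne j}P_i$. The curve $\Gamma_j$ is parametrized polynomially, over the rationals, by $t=L_j(x)$. Its tangent at $0$ is perpendicular to $s_j$. Hence each $P_i$ with $i\ne j$ has a simple zero at $t=0$ on $\Gamma_j$. As $D_jP_j(0)=1$, we have

$$\Pi_j^2\,D_jP_j=t^{2J-2}w_j(t)\quad\text{on }\Gamma_j,\tag{5.6.1}$$

where $w_j\in\mathbb Q[t]$ and $w_j(0)\ne0$. Put

$$W(x)=\prod_j\frac{w_j(L_j(x))}{w_j(0)},\qquad\chi=1-(1-W)^{2J},\qquad f_0=\chi^2|x|^2/2.$$

Then $W$ divides $\chi$, and $\chi=1+O(|x|^{2J})$. Consider the restriction to $\Gamma_j$ of

$$D_jf_0=\chi\,\bigl(\chi\,s_j\cdot x+|x|^2D_j\chi\bigr).$$

The first factor is divisible by $w_j(t)$ and the second by $t^{2J}$. So the restriction equals $t^{2J-2}w_j(t)U_j(t)$ for some $U_j\in\mathbb Q[t]$. Define

$$f=f_0-\sum_j\Pi_j^2\,P_j\,U_j(L_j).$$

A summand with index $i\ne j$ is divisible by $P_j^2$, so its gradient vanishes on $\Gamma_j$. By (5.6.1), $D_j$ of the $j$th summand agrees with $D_jf_0$ on $\Gamma_j$. Thus $D_jf=0$ there. Each summand vanishes at $0$ to order at least $2J-1\ge3$, which completes the proof. ∎

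We can now prove the main theorem.

**5.7. THEOREM.** *For every recursively enumerable set $S$ there are a square $X\subset\mathbb R^2$, a polynomial $f$ whose Hessian has eigenvalues in $[\frac12,2]$ on $X$, and a polyhedral norm $v$, all with rational data, and a computable sequence of rational points $x^{(n)}\in X$, such that Algorithm 4 started at $x^{(n)}$ terminates if and only if $n\in S$.*

*Proof.* For the arc $j$ from $\sigma$ to $\sigma'$ define rational linear forms $\xi_j,\zeta_j$ by

$$\xi_j(s_j)=0,\quad\xi_j(r_\sigma e_1)=1,\qquad\zeta_j(s_j')=0,\quad\zeta_j(r_{\sigma'}e_1)=1.$$

They are coordinates on the plane, and $z_j$ has coordinates $(1,\lambda)$. Hence $\zeta_j-\lambda\xi_j$ is a nonzero rational multiple of $s_j\cdot x$. Let $\Gamma_j$ be the curve

$$\varphi_q(\zeta_j)=\lambda\xi_j,\qquad\zeta_j=\lambda\varphi_q(\xi_j),\qquad\text{or}\qquad\zeta_j=\lambda\varphi_{m_i}(\xi_j),$$

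according as $j$ belongs to the first, second or third row of the table in 5.2. Each curve has the form required in Lemma 5.6, with $L_j=\zeta_j$ or $\xi_j$ and $k_j\ge6q+1>2J$.

Let $f$ be the polynomial given by that lemma. Let $X$ be a rational square centered at $0$, small enough that the Hessian bounds hold. The solution of (P) is $0$.

Take the run of Lemma 5.3 with $\ell_0=\ell_*Q^e2^n$, and put

$$x^{(n)}=r_{B_{\ell_0}}\lambda^{2\ell_0}e_1.$$

Here $e$ is a large integer independent of $n$. By (5.3.1), increasing $e$ makes all the $t_\tau$ uniformly small and all the ratios $t_\tau/\lambda^\tau$ uniformly close to $1$. We may thus assume that the smallness conditions of Lemmas 5.4 and 5.5 hold below, and that no side of the square is $\varepsilon$-active for the tolerances to which we apply them.

We claim that, as long as the run lasts,

$$x_{2k}=r_{\sigma_\tau}t_\tau e_1,\qquad\tau=2\ell_0+k.\tag{5.7.1}$$

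Assume this for $k$, and suppose the run takes the arc $j$ from $\sigma$ to $\sigma'$ at time $\tau$. The number $\eta=\lambda^\tau$ is a tolerance. By Lemmas 5.5(i) and 5.4, the algorithm selects $s_j$ at $x_{2k}$.

Let $z$ be the point with $\xi_j(z)=t_\tau$ and $\zeta_j(z)=t_{\tau+1}$, and let $x'=r_{\sigma'}t_{\tau+1}e_1$. Then $z\in\Gamma_j$. Also $x_{2k}-z$ is a multiple of $s_j$, and $z-x'$ is a multiple of $s_j'$. Both multiples are positive, because $x_{2k}/\eta$, $z/\eta$ and $x'/\eta$ are close to $r_\sigma e_1$, $z_j$ and $\lambda r_{\sigma'}e_1$.

By Lemma 5.5(ii), $F$ is differentiable at $z$, and

$$s_j\cdot\nabla F(z)=s_j\cdot\nabla f(z)+s_j\cdot p_j=0.$$

Strict convexity gives $x_{2k+1}=z$. By Lemmas 5.5(ii) and 5.4, the algorithm next selects $s_j'$. At $x'$ both $\nabla f(x')+g_+$ and $\nabla f(x')+g_-$ are subgradients of $F$. Their inner products with $s_j'$ have opposite signs, since $\nabla f(x')$ is small. So $x'$ minimizes $F$ on the search line, and $x_{2k+2}=x'$. This proves (5.7.1).

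If the run never reaches $Z$, the algorithm therefore never stops. If the run reaches $Z$, the algorithm selects $s_Z=e_1$ at a point of the positive first axis. The next iterate is then $0$, where it stops. Lemma 5.3 finishes the proof. ∎

The starting points of Theorem 5.7 lie on a ray. Two further constraints will channel an open set into any one of them.

**5.8. THEOREM.** *Let $S,X,f,v$ be as constructed in Theorem 5.7. From $n$ one can compute a polygon $X_n$, obtained from $X$ by adding two rational constraints, and a disc $D_n\subset X_n$ with rational center and positive rational radius, with the following property. On $X_n$, Algorithm 4 terminates from every point of $D_n$ if $n\in S$, and from no point of $D_n$ if $n\notin S$.*

*Proof.* Write $x^{(n)}=\eta r_\sigma e_1$ with $\eta=\lambda^{2\ell_0}$. The choices below depend only on $\sigma$, which takes finitely many values. We increase $e$ afterwards if necessary.

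Let $U$ be the open disc of radius $2\nu$ about $2r_Ee_1$. Since $2r_E>r_\sigma$, we may assume that $U$ lies to the right of $r_\sigma e_1$. Let $\mathcal L_1$ and $\mathcal L_2$ be the lines through $r_\sigma e_1$ with slopes $2\theta$ and $\theta$. Choose the rational $\theta>0$ so small that $\mathcal L_1$ meets $U$ and $2\theta<\tan\delta_1$. Choose a closed rational disc $D\subset U$, strictly above $\mathcal L_1$, whose projection $D'$ onto $\mathcal L_1$ along $s_E$ lies in $U$. Put

$$a_1=\Lambda(2\theta,-1),\qquad a_2=\Lambda(\theta,-1).$$

Take the integer $\Lambda\ge1$ so large that $a_i\cdot(r_\sigma e_1-x)>2$ on $D$ for $i=1,2$, and on $D'$ for $i=2$. Define $X_n$ by adding the constraints $a_i\cdot x\le a_i\cdot x^{(n)}$, and let $D_n=\eta D$.

Let $x_0\in D_n$. No constraint is $2\eta$-active at $x_0$, so the algorithm selects $s_E$ by Lemmas 5.5(iii) and 5.4. Since $g_\pm\cdot s_E>0$ and $\nabla f$ is small, $F$ decreases until the boundary is reached. Thus $x_1\in\eta D'$.

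At $x_1$, tolerances above $2\eta$ are rejected as in Lemma 5.4, and the only $2\eta$-active constraint is that of $a_1$. Put $s=(1,2\theta)$, so that $a_1\cdot s=0$. The polar angle of $s$ lies between $0$ and $\delta_1$. Hence $g_E'$ minimizes $g\cdot s$ over the $2\eta$-active vectors. Moreover $g_E'\cdot s>0>g_E'\cdot a_1$, because $g_E'$ is near $(c_E,R_E)$. The point of least length in the half-plane

$$\{y\mid y\cdot s\ge(\nabla f(x_1)+g_E')\cdot s\}$$

therefore has the form $\nabla f(x_1)+g_E'+\alpha a_1$ with $\alpha>0$. It equals $y_{2\eta}(x_1)$, and its length is bounded away from $0$. So the algorithm selects $s$. As $g_\pm\cdot s>0$, it descends along $\eta\mathcal L_1$ to the vertex, and $x_2=x^{(n)}$.

From then on the new constraints have no effect. The iterates of Theorem 5.7 lie in the closed upper half-plane and not to the right of $x^{(n)}$, so they belong to $X_n$. At iterates on the axis, $a_i\cdot s_j>0$ and $a_i\cdot s_Z>0$, so Lemma 5.4 still applies. At the other iterates both slacks are at least $x\cdot e_2$, which exceeds the tolerance by Lemma 5.5(ii). ∎

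## 6. THE MINIMUM NORM PROBLEM

In this section $d=3$, $v=0$ and $f(x)=|x+e_3|^2/2$. We retain the data of Lemma 5.1, but other symbols are defined afresh. The extra dimension allows us to use a linear recurrence.

Let $0<\delta<1$ be rational. Take nodes $U_i,V_i$ $(i\in\mathbb Z/q\mathbb Z)$ and $Z$. Give each $U_i$ the threshold $\theta=1+\delta$ and each $V_i$ the threshold $\theta=1$. A run now carries a pair $(u,w)$. It takes the low arc if $u\le\theta$ and the high arc otherwise.

| Arc | Destination | New pair |
|---|---|---|
| low from $U_i$ | $U_{i+1}$ | $(u+w,\ w)$ |
| high from $U_i$ | $V_i$ | $(u,\ w)$ |
| high from $V_i$ | $V_i$ | $(u-w,\ w)$ |
| low from $V_i$ | $Z$ if $i\in H$, otherwise $U_0$ | $(u+(1+q/m_i)w/2,\ qw/m_i)$ |

Each map has the form $(u',w')=(u+bw,\mu w)$, where $b$ and $\mu>0$ are rational and independent of $\delta$.

**6.1. LEMMA.** *The run that starts at $U_0$ with $w=\delta/(\ell_*2^n)$ and $u=1+w/2$ reaches $Z$ if and only if $n\in S$. Throughout, $0<w\le\delta$ and $|u-1|\le2\delta$. At every node other than $Z$ we have $|u-\theta|\ge w/2$.*

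*Proof.* Start at $U_0$ with $w=\delta/\ell$ and $u=1+w/2$. The low arc is taken exactly $\ell$ times, and the run then passes to $V_\ell$. There $u$ decreases to $1-w/2$. The run next moves to $Z$ if the residue of $\ell$ is in $H$. Otherwise it returns to $U_0$ with $w'=\delta/\Phi(\ell)$ and $u'=1+w'/2$. At each test, $u-\theta$ is an odd multiple of $w/2$. The assertions follow from this description and Lemma 5.1. ∎

Each arc will be realized by four iterations. Choose distinct rational points, called *stations*, on the circle $\{(y_1,y_2,1)\mid y_1^2+y_2^2=1\}$ as follows.

- There is a station $p_\sigma$ for each node $\sigma$.
- A further station $p_*$ comes immediately after $p_Z$ in counterclockwise order.
- Each arc has its own three consecutive stations $p_1,p_2,p_3$. Those of the high arc from $\sigma$ are nearer to $p_\sigma$ than those of the low arc.

For an arc from $\sigma$ to $\sigma'$ we also write $p_0=p_\sigma$ and $p_4=p_{\sigma'}$. For a station $p=(y_1,y_2,1)$ put

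$$r_p=(-y_2,y_1,0),\qquad T_p=p\times r_p=(-y_1,-y_2,1).$$

Then $T_p\cdot p'=|p-p'|^2/2$ for every station $p'$.

Let $\kappa=4^{-M}$. Set $t_p=\kappa^{3/2}r_p$ at the stations of nodes other than $Z$, and set $t_{p_Z}=\kappa^{3/2}(p_*-p_Z)$ and $t_{p_*}=0$.

**6.2. LEMMA.** *For large $M$ there are rational vectors $t_p$ at the remaining stations, and rational vectors $n_p$ at all stations, independent of $\delta$, with the following properties.*

(i) *$n_p\cdot p=n_p\cdot t_p=0$. Also $n_p\cdot p'>0$ for all stations $p'\ne p$, except that $n_{p_Z}\cdot p_*=0$.*

(ii) *For each arc there are constants $\beta_0,\dots,\beta_3$ such that the points*

$$z_j=\kappa^j(up_j+wt_{p_j})\quad(0\le j\le3),\qquad z_4=\kappa^4(u'p_4+w't_{p_4})$$

*satisfy $z_j-z_{j+1}=(\kappa^ju+\beta_jw)s_j$ for all $u,w$, where $s_j=p_j-\kappa p_{j+1}$.*

*Proof.* At the stations of nodes take $n_p=p\times t_p$, and take $n_{p_*}=T_{p_*}$. These satisfy (i). For $p_Z$ this holds because $p_Z,p_*,p'$ are in counterclockwise order.

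Fix an arc. Put $t_0=t_{p_0}$ and $t_4=\kappa^4(bp_4+\mu t_{p_4})$. Choose $\beta_3$ so that $t_3=t_4+\beta_3s_3$ is perpendicular to $T_{p_3}$. Since $T_{p_3}\cdot s_3=-\kappa T_{p_3}\cdot p_4$, we have $t_3=O(\kappa^3)$.

Three distinct stations are linearly independent. So for small $\kappa$ we can write

$$t_0-t_3=\beta_0s_0+\beta_1s_1+\beta_2s_2.$$

For $j\le2$, the numbers $\kappa^{-3/2}\beta_j$ tend to the coordinates of $r_{p_0}$ in the basis $p_0,p_1,p_2$. The last coordinate is nonzero, since $\det(p_0,r_{p_0},p_1)=T_{p_0}\cdot p_1>0$. Put $t_2=t_3+\beta_2s_2$ and $t_1=t_2+\beta_1s_1$, and let $t_{p_j}=\kappa^{-j}t_j$ for $j=1,2,3$. Then $t_j-t_{j+1}=\beta_js_j$ for all $j$, which gives (ii).

Define $n_j=(-\kappa)^jp_j\times t_j$ for $0\le j\le4$, and let $n_{p_j}=n_j$ for $j=1,2,3$. Adding multiples of $s_j$ to the first two columns shows that

$$\det(\kappa^jp_j,t_j,s_j)=\det(\kappa^{j+1}p_{j+1},t_{j+1},s_j).$$

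Equivalently,

$$n_{j+1}\cdot p_j=\kappa\,n_j\cdot p_{j+1}.\tag{6.2.1}$$

The vectors $n_0$ and $n_4$ are positive multiples of $n_{p_0}$ and $n_{p_4}$. Hence (6.2.1) gives $n_1\cdot p_0>0$ and $n_3\cdot p_4>0$. By the choice of $t_3$, the vector $n_3$ is a multiple of $T_{p_3}$, and the multiple must be positive. So (i) holds at $p_3$, and (6.2.1) gives $n_2\cdot p_3>0$.

Put $\tilde p=p_3-t_3/(\kappa\beta_2)=p_3+O(\kappa^{1/2})$. Then $t_2=\beta_2(p_2-\kappa\tilde p)$, and the equations $n_1\cdot p_1=n_1\cdot t_1=0$ give

$$(1-\kappa\beta_1/\beta_2)\,n_1\cdot p_2=\kappa\,n_1\cdot\tilde p.\tag{6.2.2}$$

Thus $n_1/|n_1|$ tends to the unit normal of $\operatorname{span}(p_1,p_2)$ that is positive at $p_0$. As $p_1$ and $p_2$ are consecutive, this normal is positive at all other stations. For large $M$, therefore, $n_1$ is positive at those stations and at $\tilde p$. By (6.2.2) it is positive at $p_2$ too. So (i) holds at $p_1$.

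Finally, (6.2.1) gives $n_2\cdot p_1>0$, and $n_2$ is perpendicular to $p_2$ and $\tilde p$. So $n_2/|n_2|$ tends to the unit normal of $\operatorname{span}(p_2,p_3)$ that is positive at all other stations. Together with $n_2\cdot p_3>0$, this proves (i) at $p_2$. ∎

**6.3. THEOREM.** *For every recursively enumerable set $S$ there are a polytope $X\subset\mathbb R^3$, given by a rational system of inequalities that may be redundant and unequally scaled, and a computable sequence of rational points $x^{(n)}\in X$, such that Algorithm 4, applied to $f(x)=|x+e_3|^2/2$ and $v=0$ from $x^{(n)}$, terminates if and only if $n\in S$.*

*Proof.* The directions we want are the vectors $s_j$ of Lemma 6.2 at the stations $p_j$, the vector $p_Z-\kappa p_*$ at $p_Z$, and the vector $p_*$ at $p_*$.

Before choosing $M$, fix a small rational $\rho>0$ and put $h_p^\pm=T_p\pm\rho r_p$. We take $\rho$ so small that $h_p^\pm$ is positive at every station other than $p$. For $p=p_\sigma$ with $\sigma\ne Z$, we also require $h_p^\pm$ to be smaller at the first station of the high arc than at the first station of the low arc. For each wanted direction $s=p-\kappa p'$ put

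$$l_s^\pm=h_p^\pm+\frac{\kappa\,h_p^\pm\cdot p'}{1-\kappa}\,e_3.$$

For $s=p_*$ put $l_s^\pm=h_{p_*}^\pm$. In all cases $l_s^\pm\cdot s=0$. If $s$ and $s'$ are the low and high directions at a node, then

$$l_{s'}^\pm\cdot s=(l_{s'}^\pm-l_s^\pm)\cdot s<0.\tag{6.3.1}$$

For $p\ne p_*$, the number $l_s^\pm\cdot p$ is positive and of exact order $\kappa$, while the values of $l_s^\pm$ at other stations are bounded below by a positive constant. Also $e_3=p/2+(h_p^++h_p^-)/4$. We can therefore fix $M$ so large that Lemma 6.2 and the following statements hold.

(a) For $p\ne p_*$, the value of $l_s^\pm$ at any other station exceeds $4\,l_s^\pm\cdot p$.

(b) At the stations of nodes other than $Z$, $|l_s^\pm\cdot t_p|<\frac12\,l_s^\pm\cdot p$.

(c) The vectors $s,l_s^+,l_s^-$ form a basis in which $e_3$ has positive coordinates.

Define $X$ by $e_3\cdot x\le2$ and by the inequalities $l\cdot x\ge0$ for the following vectors $l$.

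1. The four vectors $\frac32e_3\pm\frac14e_1$ and $\frac32e_3\pm\frac14e_2$.
2. The vectors $n_p$ and $h_{p_*}^\pm$, scaled by positive integers so that all their nonzero values at stations exceed $2$.
3. The vectors $l_s^\pm$ at stations $p\ne p_*$. These are scaled so that $l\cdot p=1/\theta$ if $s$ is the low direction at a node with threshold $\theta$, and $l\cdot p=1/2$ otherwise.

The first group and $e_3\cdot x\le2$ make $X$ bounded and give $e_3\cdot x\ge|x|/9$ on $X$. In particular, $0$ solves (P).

Choose $\delta$ small. Consider a point

$$x=\varepsilon(up+wt_p),\qquad |u-1|\le4\delta,\quad0\le w\le\delta,\tag{6.3.2}$$

where $\varepsilon$ is a small tolerance. If $p$ belongs to a node other than $Z$, assume also that $|u-\theta|\ge w/2>0$. Every listed vector $l$ is either positive at $p$ or zero at both $p$ and $t_p$. Hence $x\in X$.

The vectors of the first group have values in $[\frac54,\frac74]$ at the stations. Their constraints are thus $2\varepsilon$-active at $x$ but not $\varepsilon$-active. Their cone contains $\nabla f(x)=e_3+x$, so every tolerance above $\varepsilon$ is rejected.

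By (a), (b) and the scaling, the $\varepsilon$-active constraints at $x$ are those of the following vectors:

- $n_p$, and also $n_{p_Z}$ if $p=p_*$;
- the pair $l_s^\pm$ of the high or only direction at $p$;
- the pair of the low direction, exactly when $u\le\theta$.

Let $s$ be the direction wanted for this value of $u$. By Lemma 6.2(i) and (6.3.1), $l\cdot s\le0$ for every active $l$. By (c),

$$\nabla f(x)=\alpha s+\alpha_+l_s^++\alpha_-l_s^-$$

with coefficients bounded below by a positive constant. The cone $C_\varepsilon(x)$ is generated by the negatives of the active $l$. So $\nabla f(x)+C_\varepsilon(x)$ contains $\alpha s$ and lies in $\{y\mid y\cdot s\ge\alpha|s|^2\}$. It follows that $y_\varepsilon(x)=\alpha s$, and the algorithm selects $s$.

Now let $\eta$ be a sufficiently small tolerance, independent of $n$. Put $x^{(n)}=\eta(up+wt_p)$, where $p=p_{U_0}$ and $(u,w)$ is the initial pair of Lemma 6.1.

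Along each arc of the run, the points $z_j$ of Lemma 6.2(ii), multiplied by the current scale, have the form (6.3.2), since $\kappa$ is a power of $\frac12$. For small $\delta$, each is reached from its predecessor by a positive step along $-s_j$. The function $f$ decreases along this step, because $e_3\cdot s_j=1-\kappa$ and the points are near $0$. The step cannot be prolonged within $X$, because $n_{p_{j+1}}$ vanishes at its end and $n_{p_{j+1}}\cdot s_j>0$. So these points are the successive iterates, and the algorithm follows the run.

If the run never reaches $Z$, the algorithm never stops. If it does, some iterate equals $\varepsilon(up_Z+wt_{p_Z})$. By the same reasoning, the step along $-(p_Z-\kappa p_*)$ ends at

$$\kappa\varepsilon\bigl(u+(\kappa^{1/2}-\kappa^{3/2})w\bigr)p_*.$$

This point has the form (6.3.2). The algorithm selects $p_*$ there, moves to $0$ and stops. Lemma 6.1 completes the proof. ∎

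## 7. CONSEQUENCES

For practical use, [13] proposes stopping as soon as $|y_0|$ is small. This does not affect our examples.

**7.1. COROLLARY.** *Let $S$ be recursively enumerable but not recursive. For each of the fixed problems of Theorems 5.7 and 6.3, it is undecidable whether Algorithm 4 terminates from a given rational starting point. No computable function of the starting point bounds the lengths of the terminating runs. Both statements remain true if Step 1 stops when $|y_0(x_k)|\le\omega$, for any fixed $\omega\in[0,\frac1{10}]$.*

*Proof.* The first assertion is immediate. In both constructions each machine step takes at least one iteration. A computable bound on the iterations would thus bound the running time of the machine on $S$, and would decide $S$.

In both problems $F(x)-F(0)\ge|x|/9$ on $X$. The vector $y_0(x)$ is a subgradient of $F$ relative to $X$, so $y_0(x)\cdot x\ge F(x)-F(0)$. Hence $|y_0(x)|\ge1/9$ for every $x\ne0$ in $X$, and the two stopping rules coincide. ∎

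The last proposition shows that the dimension in Theorem 5.7 is optimal, and that the tolerance is responsible for Theorem 6.3. Both parts are elementary, and we claim no novelty for them.

**7.2. PROPOSITION.** (i) *If $d=1$, Algorithm 4 stops after at most one step.*

(ii) *Let $v=0$ and $f(x)=|x-p|^2/2$, in any dimension. If Step 2 is omitted and $y_0(x_k)$ is used in Step 3, the algorithm always terminates.*

*Proof.* In one dimension a ray of descent contains the minimizer, which gives (i).

For (ii), let $x$ be a nonoptimal iterate and write $s=y_0(x)=x-p+w$. Here $w$ is a combination, with positive coefficients, of $0$-active vectors $a_i$, $i\in I$. Minimality of $|s|$ gives $a_i\cdot s=0$ for $i\in I$. So $x-s=p-w$ is the projection of $p$ onto the flat $\{z\mid a_i\cdot z=b_i,\ i\in I\}$. Consequently

$$|w|^2=|x-p|^2-|s|^2$$

takes only finitely many values.

If $x-s\in X$, it is the next iterate and is optimal. Otherwise the next iterate is $x'=x-\alpha s$ with $\alpha<1$, and some constraint active at $x'$ has $a_i\cdot s<0$. The vector $(1-\alpha)s=x'-p+w$ then belongs to $\nabla f(x')+C_0(x')$ but is not its shortest element. Hence $|x'-p|^2-|y_0(x')|^2>|w|^2$. Such an increase can occur only finitely often. ∎

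We do not know whether termination of Algorithm 4 is decidable when $d=2$ and $f$ is quadratic.
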